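# How Many β-Points Does It Take to Select N α-Vectors? A Threshold at Ratio Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP policy is easier to explain when it uses only $N$ α-vectors. The α-min-2 algorithms select these vectors from a larger set $\Gamma$ by minimizing the largest loss of value. The algorithm α-min-2-p measures this loss on a finite set of beliefs, called β-points. We ask how many β-points are needed to determine the optimal loss within a ratio $c$, and show that the answer changes at $c=2$.

With $d$ states and $c>2$, $O(d^2\log d\cdot N\log(2N)\cdot(\frac{c}{c-2})^d)$ β-points suffice, however large $\Gamma$ is and however small the optimal loss is. For $c<2$, no function of $N$ and $d$ suffices: with four states and $N=4$, the number needed can be $|\Gamma|/4-1$. It is also unbounded at $c=2$, with 16 states and $N=5$. For $c\ge3$ and $N\ge d\ge18$, the worst-case number is $N2^{\Theta(d/c)}$, up to factors polynomial in $d$ and $\log N$.

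For explicitly given $\Gamma$, every ratio above 2 is attained by a randomized fixed-parameter algorithm in $N$ and $d$, while every ratio below 2 is W[1]-hard with five states. Finally, the heuristic α-min-2-fast, run to full precision, has worst-case ratio exactly $d$.

## Introduction

Partially Observable Markov Decision Processes (POMDPs) are used to plan the management of species that are hard to detect (Chadès et al. 2008). Managers must be able to inspect the resulting policies, which is difficult when a solver returns hundreds of α-vectors. Dujardin, Dietterich, and Chadès (2015; 2017) therefore introduced N-POMDPs, in which a policy has at most $N$ α-vectors.

Their α-min-2 approach selects the $N$ vectors of an initial policy that best preserve its value function. Its three algorithms all replace the continuous belief space by finitely many tests. α-min-2-fast uses one test for each vector of the initial policy, and was presented without a guarantee. α-min-2-p adds β-points until a lower and an upper bound meet. α-min-2-solve draws its β-points at random. The authors observe that the number of β-points can become very large.

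This raises a question that does not depend on the algorithm. If $N$ vectors cannot approximate the value function well, is there always a short list of beliefs that shows it? We prove that there is one if the list may underestimate the optimal loss by a factor greater than 2. Its length is then nearly linear in $N$ and independent of the initial policy. At factor 2 and below, no bound in terms of $N$ and the number of states exists.

We first formalize the question and state the answer. We then give the algorithms behind the upper bounds, including a guarantee for α-min-2-fast. We finish with the hard instances and a discussion.

## N-POMDPs and β-points

### POMDPs and N-POMDPs

Consider a POMDP with $d=|S|\ge2$ states. Let $B$ be the simplex of beliefs, with corners $e_i$. A policy is represented by a finite set $\Gamma\subset\mathbb R^d$ of α-vectors, with value function $V(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$ (Smallwood and Sondik 1973). The *cell* of $\alpha$ is the polytope $B(\alpha)=\{b\in B:\alpha\cdot b=V(b)\}$.

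Every finite $\Gamma$ arises from a POMDP: take one time step and one action for each vector. We often specify a vector by an affine function of $b$, which is legitimate because the entries of $b$ sum to 1.

For a nonempty $\tilde\Gamma\subseteq\Gamma$ with value function $\tilde V$, the *gap* on $X\subseteq B$ is
$$g(\tilde\Gamma,X)=\max_{b\in X}\,[V(b)-\tilde V(b)].$$
The α-min-2 approach seeks to solve Problem 1:
$$g^*=\min_{\tilde\Gamma\subseteq\Gamma,\ |\tilde\Gamma|\le N} g(\tilde\Gamma,B).\tag{1}$$
Given a finite set $\Delta$ of β-points, which we identify with their beliefs, one can solve Problem 2 instead:
$$g^*(\Delta)=\min_{\tilde\Gamma\subseteq\Gamma,\ |\tilde\Gamma|\le N} g(\tilde\Gamma,\Delta)\ \le\ g^*.\tag{2}$$
These are Problems 8 and 11 of Dujardin, Dietterich, and Chadès (2017). We assume $|\Gamma|\ge2$.

### The number of β-points

**Definition 1.** *Let $c\ge1$. The set $\Delta$ **certifies ratio $c$** if $g^*\le c\,g^*(\Delta)$. It is **$c$-faithful** if $g(\tilde\Gamma,B)\le c\,g(\tilde\Gamma,\Delta)$ for every $\tilde\Gamma$ of size at most $N$. We write $\kappa(N,d,c)$ for the supremum, over all $\Gamma\subset\mathbb R^d$, of the least size of a set that certifies ratio $c$.*

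A $c$-faithful set certifies ratio $c$, and every optimal solution of Problem 2 on it has gap at most $cg^*$. Our upper bounds produce faithful sets. Our lower bounds hold even for certification.

We always have $\kappa\ge N+1$. Indeed, if $\Gamma$ consists of $N+1$ vectors, each strictly best somewhere, then $g^*>0$, while $g^*(\Delta)=0$ whenever $|\Delta|\le N$.

When α-min-2-p stops with precision $p$, its β-points satisfy $g^*(\Delta)\ge g^*-p$. They therefore certify ratio $c$ if $p\le(1-1/c)g^*$. The algorithm starts with $d$ points and adds one per iteration. Our lower bounds thus apply to its number of iterations, under any rule for choosing the points.

**Proposition 1 (main result).**

*(a) For $c>2$, every $\Gamma$ has a $c$-faithful set of size*
$$O\!\left(d^2\log d\cdot N\log(2N)\cdot\Big(\frac{c}{c-2}\Big)^{d}\right).$$
*For $c\ge 2d$, size $O(dN\log(2N))$ suffices.*

*(b) $\kappa(N,d,c)=\infty$ if $c<2$, $N\ge4$ and $d\ge4$. Also, $\kappa(N,d,2)=\infty$ if $N\ge5$ and $d\ge16$.*

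*(c) For $c>2$ and $N\ge d\ge18$, with $r=\lfloor(d-6)/12\rfloor$,*
$$\kappa(N,d,c)=\Omega\!\left(\frac{N}{d^3\log d}\,\max\left\{2^{d/(2c)},\ \Big(\frac{10^{-9}}{d(c-2)}\Big)^{r/5}\right\}\right).$$
*All implied constants are absolute.*

Part (a) is proved in Proposition 5, and parts (b) and (c) at the end of the section on hard instances.

For $c\ge3$ we have $(\frac c{c-2})^d\le e^{6d/c}$. In the range of (c), parts (a) and (c) then give $\kappa=N2^{\Theta(d/c)}$ up to factors polynomial in $d$ and $\log N$. For fixed $N\ge d\ge18$, they give $\kappa=(c-2)^{-\Theta(d)}$ as $c$ decreases to 2.

### Related work

The usual guarantees for point-based solvers require a dense set of beliefs (Pineau, Gordon, and Thrun 2006). Problem 1 is also an additive form of the regret minimizing set problem (Nanongkai et al. 2010). For that problem, Agarwal et al. (2017) use a net of $O(\varepsilon^{-(d-1)})$ directions to reach error $\varepsilon$ in fixed dimension. In both cases the number of tests grows without bound as the error decreases.

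If more than $N$ vectors are allowed, $O(dN\log(2N))$ vectors with gap at most $g^*$ can be found by reweighting (Clarkson 1993; Brönnimann and Goodrich 1995; Blum, Har-Peled, and Raichel 2019). Our Algorithm 1 is that method, modified to retain a small certificate. Agarwal, Phillips, and Yu (2010) study how much larger an approximation must become when its error is halved. Their bound depends on the error, and their examples need about $N^{\lfloor d/2\rfloor}$ points. Wang et al. (2020) use a multiplicative version of the α-min-2-fast objective as a heuristic.

In metric $N$-center clustering, $N+1$ points certify ratio 2 (Gonzalez 1985), but the argument uses a distance, which is not available here. Small certificates can fail to exist for piercing boxes (Danzer and Grünbaum 1982) and for covering points by slabs (Har-Peled 2004). Our four-state example belongs to that tradition. We know of no earlier bound on $\kappa$ that is independent of both $|\Gamma|$ and $g^*$, and of no earlier identification of the threshold.

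## The algorithms

### Testing a cell

All our upper bounds use the fact that a nonnegative concave function cannot have a narrow peak. Part (i) below is Minkowski's classical centroid inequality. Part (ii) is close in spirit to results on approximating a convex body by random points (Brazitikos, Chasapis, and Hioni 2017; Naszódi 2019).

**Proposition 2.** *Let $K\subseteq B$ be a nonempty polytope with centroid $z$. Let $\mathcal H$ be the set of continuous, concave, nonnegative functions on $K$.*

*(i) Every $h\in\mathcal H$ satisfies $\max_K h\le d\,h(z)$.*

*(ii) For $0<\theta<1$, there is $n_\theta=O(d\log d\cdot(1-\theta)^{-d})$ with the following property. With probability at least $1/2$, a set $X$ of $n_\theta$ independent uniform points of $K$ satisfies $\max_X h\ge\theta\max_K h$ for all $h\in\mathcal H$.*

*Proof.* Translate $z$ to the origin. Since $\dim K\le d-1$, Minkowski's inequality states that $-K\subseteq(d-1)K$ (see Grünbaum 1963).

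For $x\in K$, the point $x'=-x/(d-1)$ lies in $K$, and $0=\frac1d x+\frac{d-1}d x'$. Hence $h(0)\ge h(x)/d$, which proves (i).

For (ii), put $\eta=(1-\theta)/d$, $\theta'=\theta+\eta$ and $\rho=\eta/d$. Use the norm with unit ball $K-K$, and note that $K\subseteq K-K\subseteq dK$. Let $Z$ be a maximal subset of $(1-\eta)K$ with pairwise distances greater than $\rho$. Comparing volumes gives $|Z|\le(1+2/\rho)^{d-1}$.

For each $x\in K$, maximality gives a point $u\in Z$ with
$$u\in(1-\eta)x+\rho(K-K)\subseteq(1-\eta)x+\eta K.$$
Then $h(u)\ge(1-\eta)h(x)$. On the set $K_u=\theta'u+(1-\theta')K\subseteq K$, we therefore have
$$h\ \ge\ \theta'(1-\eta)h(x)\ \ge\ \theta h(x).$$
The last inequality holds because $\theta'(1-\eta)=\theta+\eta(1-\theta-\eta)$.

It thus suffices that $X$ meets every $K_u$. Each $K_u$ has relative volume at least
$$(1-\theta')^{d-1}=(1-\theta)^{d-1}(1-1/d)^{d-1}\ge\nu,\qquad \nu=(1-\theta)^{d-1}/e.$$
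By the union bound, $\lceil(2/\nu)\ln(2|Z|)\rceil$ draws suffice. This remains true if each draw meets $K_u$ with probability only $\nu/2$. Finally, $\ln(2|Z|)=O(d\log d/(1-\theta))$. □

### The α-min-2-fast algorithm

Let $s(\tilde\alpha,\alpha)=\max_{b\in B(\alpha)}(\alpha-\tilde\alpha)\cdot b$. The algorithm α-min-2-fast minimizes
$$f(\tilde\Gamma)=\max_{\alpha\in\Gamma:\,B(\alpha)\neq\emptyset}\ \min_{\tilde\alpha\in\tilde\Gamma}s(\tilde\alpha,\alpha)\tag{3}$$
over sets of at most $N$ vectors, within an additive precision $p$. Its authors showed that $f(\tilde\Gamma)\ge g(\tilde\Gamma,B)$. There is also a converse.

**Proposition 3.** *Every $\tilde\Gamma$ satisfies $f(\tilde\Gamma)\le d\,g(\tilde\Gamma,B)$. Hence α-min-2-fast returns a gap of at most $dg^*+p$. For every $d\ge2$ and $c<d$, there is an instance in which the unique minimizer of $f$ has gap greater than $cg^*$.*

*Proof.* Let $z$ be the centroid of $B(\alpha)$, and let $\tilde\alpha$ be a best vector of $\tilde\Gamma$ at $z$. The function $(\alpha-\tilde\alpha)\cdot b$ is linear and nonnegative on $B(\alpha)$. Proposition 2(i) gives
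$$s(\tilde\alpha,\alpha)\le d\,[V(z)-\tilde V(z)]\le d\,g(\tilde\Gamma,B).$$
This proves the first claim. Applying it to an optimal solution of Problem 1 proves the second.

For tightness, let $\sigma=1/(10d)$, $\tau=(1-\sigma)/d$ and $0<\sigma'<\sigma$. Take $N=d+1$ and the $d+2$ vectors
$$\alpha_0=0,\qquad \alpha_i\cdot b=\tau-b(i)\ \ (1\le i\le d),\qquad \alpha'\cdot b=\alpha_1\cdot b+\sigma'b(2)-(1-b(2)).$$
There are three cases.

- *The set $\Gamma\setminus\{\alpha'\}$.* Its objective $f$ is at most $\sigma'$, and its gap at $e_2$ is $\sigma'$.
- *A set omitting $\alpha_0$.* The cell of $\alpha_0$ is $\{b: b(i)\ge\tau\text{ for all }i\}$. We have $s(\alpha_i,\alpha_0)=\sigma$ for $i\ge1$, and $s(\alpha',\alpha_0)\ge\tau-\sigma'>\sigma$. Hence $f\ge\sigma$.
- *A set omitting some $\alpha_i$, $i\ge1$.* Take $b(i)=\tau/2$ and all other entries equal. Then $\alpha_i\cdot b=\tau/2$, and every other vector has value at most $\sigma'$. Hence $f\ge\tau/2-\sigma'>\sigma$.

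The unique minimizer of $f$ is therefore $\Gamma\setminus\{\alpha'\}$, with gap $\sigma'$. But $\Gamma\setminus\{\alpha_0\}$ has gap at most $1/d-\tau=\sigma/d$. Let $\sigma'$ tend to $\sigma$. □

### The COARSE algorithm

Testing every cell of $\Gamma$ takes a number of β-points proportional to $|\Gamma|$. To avoid this, we test the cells of a smaller policy. That policy must come with a few beliefs showing that no $N$ vectors can do better than it does.

We use the following sampling theorem (Li, Long, and Srinivasan 2001; Har-Peled and Sharir 2011). Consider a family of subsets of a finite set, with VC-dimension at most $v$. Let $\mu$ be a probability distribution on that set, and let $0<q\le1/4$. Make $\lceil C(v/q)\ln(1/q)\rceil$ independent draws, where $C$ is an absolute constant. Then, with probability at least $1/2$, the frequency of every set $R$ of the family differs from $\mu(R)$ by at most $\frac12\max(\mu(R),q)$.

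Let $M=M(N,d)=O(dN\log(2N))$ be this number of draws for $v=d+1$ and $q=1/(4N)$.

**Algorithm 1** COARSE$(\Gamma,N)$

1. Set $w(\alpha)=1$ for all $\alpha\in\Gamma$, and $T=\lceil4N\log_2|\Gamma|\rceil$. Let $D$ be an empty list.
2. **while** $|D|<T$ **do**
3. &emsp;Draw $M$ vectors independently, in proportion to $w$. Call their set $\Gamma'$ and its value function $V'$.
4. &emsp;Compute $b^*\in\arg\max_{b\in B}[V(b)-V'(b)]$ and $H=\{\alpha\in\Gamma:\alpha\cdot b^*>V'(b^*)\}$.
5. &emsp;**if** $w(H)\le w(\Gamma)/(8N)$ **then** double the weights in $H$, append $b^*$ to $D$, and record $\Gamma'$.
6. Let $\Gamma_0$ be a recorded set of least gap, and let $g_0=g(\Gamma_0,B)$.
7. **repeat** draw a list $\Delta_0$ of $M$ independent uniform entries of $D$
8. **until** each $\alpha\in\Gamma$ satisfies $V(b)-\alpha\cdot b<g_0$ at fewer than $M/N$ entries of $\Delta_0$.
9. **return** $\Gamma_0,\Delta_0$.

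**Proposition 4.** *Algorithm 1 returns sets with $|\Gamma_0|,|\Delta_0|\le M$ and $g(\Gamma_0,B)\le g^*(\Delta_0)$. For rational input, its expected running time is polynomial in $N$ and the size of the input.*

*Proof.* Halfspaces of $\mathbb R^d$ have VC-dimension $d+1$. The set $H$ is cut from $\Gamma$ by a halfspace and contains none of the drawn vectors. By the sampling theorem, the test in line 5 succeeds with probability at least $1/2$. Line 4 can be carried out with $|\Gamma|$ linear programs.

When the while loop ends, $w(\Gamma)\le|\Gamma|(1+\frac1{8N})^T$. A vector that was doubled $t$ times has weight $2^t$, so
$$t\le\log_2|\Gamma|+\frac{T\log_2e}{8N}\le\frac T{2N}.$$

Say that $\alpha$ *serves* $b$ if $V(b)-\alpha\cdot b<g_0$. In each recorded round, $V(b^*)-V'(b^*)\ge g_0$. Every vector that serves $b^*$ was therefore doubled in that round. Hence each vector serves at most a fraction $1/(2N)$ of $D$.

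The sets of beliefs served by the vectors are halfspaces in the coordinates $(b,V(b))$, which lie in an affine space of dimension $d$. By the sampling theorem, with probability at least $1/2$, each vector serves at most a fraction $3/(4N)$ of $\Delta_0$. The second loop thus also ends quickly.

At termination, any $N$ vectors leave some entry of $\Delta_0$ unserved. This says that $g^*(\Delta_0)\ge g_0$. □

### The CELLS algorithm

**Algorithm 2** CELLS$(\Gamma,N,c>2)$

1. $(\Gamma_0,\Delta_0)\leftarrow$ COARSE$(\Gamma,N)$, and $\Delta\leftarrow\Delta_0$.
2. **for** each full-dimensional cell $K$ of the policy $\Gamma_0$ **do**
3. &emsp;Add to $\Delta$ the points of $\lceil\log_2(2M)\rceil$ independent batches, each of $n_{2/c}$ uniform points of $K$.
4. **return** $\Delta$.

**Proposition 5.** *With probability at least $1/2$, Algorithm 2 returns a $c$-faithful set. Moreover, there is a $c$-faithful set of size at most $M(1+n_{2/c})$, and a $2d$-faithful set of size at most $2M$.*

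*Proof.* The full-dimensional cells of $\Gamma_0$ cover $B$. Put $\theta=2/c$. Suppose that $\Delta\supseteq\Delta_0$, and that each such cell $K$ contains a set $X_K\subseteq\Delta$ with the property of Proposition 2(ii).

Take $\tilde\Gamma$ with $|\tilde\Gamma|\le N$, and put $\gamma=g(\tilde\Gamma,\Delta)$. Proposition 4 gives $g_0\le\gamma$. On the cell $K$ of a vector $\alpha\in\Gamma_0$, define
$$h(b)=\alpha\cdot b+g_0-\tilde V(b).$$
This function is concave. Since $\alpha\cdot b\le V(b)\le\alpha\cdot b+g_0$ on $K$,
$$0\le V-\tilde V\le h\le V-\tilde V+g_0\quad\text{on }K.\tag{4}$$
Thus $h\le\gamma+g_0\le2\gamma$ on $X_K$. It follows that $V-\tilde V\le h\le2\gamma/\theta=c\gamma$ throughout $K$. So $\Delta$ is $c$-faithful.

In Algorithm 2, all the batches of a given cell fail with probability at most $1/(2M)$, and there are at most $M$ cells. For existence, one successful batch per cell is enough. For ratio $2d$, let $X_K$ be the centroid of $K$ and use Proposition 2(i). □

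This proves Proposition 1(a), since $1-\theta=(c-2)/c$.

**Remark.** Applying the same argument to the cells of $\Gamma$ itself, with $g_0=0$ and $\theta=1/c$, gives a $c$-faithful set of size $O(|\Gamma|\,d\log d\,(\frac c{c-1})^d)$ for every $c>1$.

**Proposition 6.** *Let $c>2$, and let $\Gamma$ be an explicit list of rational vectors. With probability at least $1/2$, one can find at most $N$ vectors with gap at most $cg^*$ in time*
$$(dN)^{O(dN)}\Big(\frac c{c-2}\Big)^{O(d^2N)}\cdot\mathrm{poly}(\text{input size}).$$

*Proof.* Run Algorithm 2. Exact uniform sampling is unnecessary, because Proposition 2 tolerates an error of $\nu/2$ in each hitting probability. A random-walk sampler achieves this in time polynomial in the description of the cell and in $1/\nu$ (Dyer, Frieze, and Kannan 1991).

It remains to solve Problem 2. Its optimum is one of the numbers $V(b)-\alpha\cdot b$, with $b\in\Delta$ and $\alpha\in\Gamma$. For each such number $\gamma$, form the sets $\{b\in\Delta:V(b)-\alpha\cdot b\le\gamma\}$. These are halfspace ranges, as in Proposition 4. By Sauer's lemma, at most $(|\Delta|+1)^{d+1}$ of them are distinct. Keep one vector for each, and try all choices of at most $N$.

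The time bound is in expectation. Repeating a truncated run a constant number of times, and keeping the solution of least gap, makes it a worst-case bound. □

## Hard instances

**Definition 2.** *A set $\Gamma$ is **$(n,m,c)$-hard** if both of the following hold.*

- *(H1) Every subset of at most $n$ vectors has gap greater than $c$ on $B$.*
- *(H2) For every $\Delta$ with $|\Delta|<m$, some subset of at most $n$ vectors has gap at most 1 on $\Delta$.*

Such a set in $\mathbb R^d$ shows that $\kappa(n,d,c)\ge m$.

### Spikes and patches

We first encode a covering problem in α-vectors. Let $Q,Y\subset\mathbb N^k$ be finite and nonempty. Say that $q$ *covers* $y$ if $q\le y$ in every coordinate. Assume that every $y\in Y$ is covered by some $q\in Q$.

Let the state space contain a neutral state $0$ and penalty states $1,\dots,k$. For a large integer $\Lambda$ and $u\in\mathbb N^k$, put
$$\pi_u(b)=\sum_{i=1}^k\Lambda^{2u_i+2}\,b(i).$$
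Let $A$ consist of the *patches* $\varphi_q$ and the *spikes* $\psi_y$, defined by
$$\varphi_q\cdot b=1-\pi_q(b)\quad(q\in Q),\qquad\psi_y\cdot b=2-\pi_y(b)\quad(y\in Y).$$
For each belief $b$, fix an element $y(b)\in Y$ that minimizes $\pi_y(b)$.

**Proposition 7.**

*(i) Suppose that no $n$ elements of $Q$ cover all of $Y$. Let $A'\subseteq A$ with $|A'|\le n$. There are masses for the penalty states, of total at most $k/\Lambda^3$, with the following property. At every belief with these masses, some spike has value $2-k/\Lambda$, and every vector of $A'$ has value at most $2-\Lambda$.*

*(ii) If $q$ covers $y(b)$, then $\max_{\alpha\in A}\alpha\cdot b\le1+\max(0,\varphi_q\cdot b)$.*

*Proof.* (i) Consider the indices of the vectors of $A'$, and replace each spike index by an element of $Q$ that covers it. Some $y\in Y$ remains uncovered. By transitivity, no original index $u$ satisfies $u\le y$.

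Set $b(i)=\Lambda^{-2y_i-3}$, so that $\pi_y(b)=k/\Lambda$. Each original index $u$ has a coordinate with $u_i\ge y_i+1$. Hence $\pi_u(b)\ge\Lambda$.

(ii) Every patch has value at most 1. Every spike has value at most $2-\pi_{y(b)}(b)\le2-\pi_q(b)=1+\varphi_q\cdot b$. □

### Ratios below two

We need a covering problem that has no solution, but acquires one when any member of a long list of constraints is dropped.

Fix $L\ge2$ and $k=3$, and index the coordinates modulo 3. For $j\in\mathbb Z_3$ and $a,t\in\{1,\dots,L\}$, define the following points. In the last row, $j=t\bmod3$.

| Point | Coordinate $j$ | Coordinate $j+1$ | Coordinate $j+2$ |
|---|---|---|---|
| $q_{j,a}\in Q$ | $a$ | $3L-a$ | $0$ |
| $y_j\in Y$ | $L$ | $3L$ | $0$ |
| $z_t\in Y$ | $t-1$ | $3L$ | $3L-t-1$ |

Comparing coordinates gives two rules.

- The point $y_j$ is covered exactly by the points $q_{j,a}$.
- The point $z_t$ is covered exactly by the points $q_{t,a}$ with $a\le t-1$ and the points $q_{t+1,a}$ with $a\ge t+1$. First subscripts are read modulo 3.

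In particular, every element of $Y$ is covered by some element of $Q$.

**Proposition 8.** *No three elements of $Q$ cover $Y$, but three elements cover $Y\setminus\{z_t\}$ for each $t$. For every $c<2$ and sufficiently large $\Lambda$, the set $\Gamma=A\cup\{0\}$ on four states is $(4,L,c)$-hard. It has $4L+4$ vectors.*

*Proof.* Three points that cover $y_0,y_1,y_2$ have the form $q_{j,a_j}$, one for each $j\in\mathbb Z_3$. If they cover $z_t$, then $a_t\ge t$ implies $a_{t+1}\ge t+1$. Starting from $a_1\ge1$, a cover of $Y$ would give $a_{L+1}\ge L+1$, which is impossible.

The choice $a_0=a_1=a_2=t$ covers every $y_j$. It covers $z_{t'}$ for $t'<t$ because $t\ge t'+1$, and for $t'>t$ because $t\le t'-1$.

For (H1), a subset that omits the zero vector has gap at least $\Lambda^2-2$ at $e_1$. A subset that contains it has at most three vectors of $A$. Apply Proposition 7(i), and put the remaining mass on the neutral state. The gap is then at least $2-3/\Lambda>c$.

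For (H2), let $|\Delta|<L$. Some $z_t$ differs from $y(b)$ for all $b\in\Delta$. Select the zero vector and the three patches that cover $Y\setminus\{z_t\}$. By Proposition 7(ii), the gap on $\Delta$ is at most 1. □

**Remark.** Pruning does not simplify this instance. Both $Q$ and $Y$ are antichains, and no $y\in Y$ satisfies $y\le q$ for a point $q\in Q$. Each vector of $A$, with index $u$, is therefore the unique best vector when $b(i)=\Lambda^{-2u_i-3}$ for $i=1,2,3$. The zero vector is the unique best vector at $e_1$. By the remark after Proposition 5, linear growth in $|\Gamma|$ is the worst possible for fixed $d$ and $c>1$.

The same encoding gives a computational counterpart to Proposition 6.

**Proposition 9.** *For every fixed $c<2$, finding a solution of Problem 1 with gap at most $cg^*$ is W[1]-hard with parameter $N$, even with five states.*

*Proof.* Deciding whether a finite planar point set can be covered by $n$ axis-parallel unit squares is W[1]-hard in $n$ (Marx 2005). It suffices to consider squares whose left side and bottom side each have a coordinate of an input point.

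Map a square with lower left corner $(a,a')$ to $q=(a,-a-1,a',-a'-1)$. Map a point $(x,x')$ to $y=(x,-x,x',-x')$. The square contains the point exactly when $q\le y$. Replace the values in each coordinate by their ranks, and take $\Gamma=A\cup\{0\}$ and $N=n+1$. For constant $\Lambda$, this input has polynomial size.

If a cover exists, Proposition 7(ii) gives $g^*\le1$. Otherwise, the argument for (H1) above gives $g^*\ge2-4/\Lambda>c$, for $\Lambda$ large enough. Computing the gap of the returned solution by linear programming distinguishes the two cases. □

### Ratios at and just above two

We now replace the zero vector by a family of base vectors. Their envelope always dips slightly below zero, but the location of the dip depends on the selection.

**Proposition 10.** *Let $r,G\ge1$ be integers, and put $\eta=1/(8192\,rG^5)$. For every $c<2+\eta$, there is a $(2r+3,(G/5)^r,c)$-hard set on $12r+4$ states.*

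*Proof.* Use the four states and the set $A$ of Proposition 8, with $L\ge\max(2,(G/5)^r)$. For each $j\in\{1,\dots,r\}$ and each sign $s\in\{+,-\}$, add a *private* state $(j,s)$ and five *coefficient* states $(j,l,s)$, $0\le l\le4$.

Put $\sigma=1/(64r)$, and associate with each belief the polynomials
$$P_{j,b}(t)=\sigma t^5+\sum_{l=0}^4\big[b(j,l,+)-b(j,l,-)\big]t^l .$$
For $t\in\{1/G,2/G,\dots,1\}$, add the base vectors
$$v_{j,s,t}\cdot b=\tfrac14\,sP_{j,b}(t)-\eta+7\,b(j,s).$$
Base vectors with the same pair $(j,s)$ form a *group*. Since $|P_{j,b}(t)|\le2$, the values of two vectors in one group differ by at most 1 at every belief.

*Proof of (H1).* Consider a subset of at most $2r+3$ vectors. Suppose first that it misses a group. At the private state of that group, the group has value greater than 6 and every other vector has value at most 2. The gap exceeds 4.

Otherwise, the subset has one vector from each of the $2r$ groups and at most three further vectors. For each $j$, its base vectors with index $j$ therefore use at most five values of $t$.

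Choose five numbers $t_1,\dots,t_5\in[0,1]$ that include these values. Set the coefficient masses so that
$$P_{j,b}(t)=\sigma\prod_{i=1}^5(t-t_i).$$
The absolute values of these coefficients sum to at most $32\sigma$. The total mass needed, over all $j$, is thus at most $1/2$.

Give the private states mass zero, and give the penalty states the masses of Proposition 7(i). Put the remaining mass on the neutral state. Every selected base vector now has value $-\eta$, and every selected vector of $A$ has value at most $2-\Lambda\le-\eta$. The gap is at least $2+\eta-3/\Lambda$, which exceeds $c$ for large $\Lambda$.

*Proof of (H2).* Let $|\Delta|<(G/5)^r$. If $|P_{j,b}(t)|<4\eta$, then the product of the distances from $t$ to the five complex roots of $P_{j,b}$ is less than $4\eta/\sigma=(2G)^{-5}$. Hence $t$ is at distance less than $1/(2G)$ from a root. This holds for at most five of the $G$ grid values.

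Choose grid values $t^{(1)},\dots,t^{(r)}$ independently and uniformly. For a given $b$, the probability that $|P_{j,b}(t^{(j)})|<4\eta$ for all $j$ is at most $(5/G)^r$. By the union bound, some choice avoids this event for every $b\in\Delta$.

Select the $2r$ vectors $v_{j,\pm,t^{(j)}}$. Their maximum is nonnegative on $\Delta$. As in Proposition 8, also select three patches that cover every $y(b)$, $b\in\Delta$. Every base vector is within 1 of the selected member of its group. On $\Delta$, every vector of $A$ has value at most $\tilde V+1$, by Proposition 7(ii). □

### Large ratios

The exponential dependence on $d/c$ appears already with $|\Gamma|=d$.

**Proposition 11.** *Let $d>2c$ and $n=\lceil d/(2c)\rceil-1$. The set of vectors $\alpha_i=-\frac d2e_i$, $1\le i\le d$, is $(n,2^n,c)$-hard.*

*Proof.* Select the vectors indexed by a set $I$ with $|I|\le n<d$. At the uniform belief on $I$, we have $V=0$ and $\tilde V=-d/(2|I|)<-c$. This proves (H1).

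At any belief, fewer than half of the states have mass greater than $2/d$. More than half of the vectors therefore have value at least $-1\ge V(b)-1$. A selection of $n$ independent uniform vectors has gap greater than 1 at a given belief with probability less than $2^{-n}$. The union bound proves (H2). □

### Larger budgets

**Proposition 12.** *Suppose that an $(n,m,c)$-hard set exists on $d$ states.*

*(i) An $(n',m,c)$-hard set exists on $d'$ states for all $n'\ge n$ and $d'\ge d$.*

*(ii) For every $N\ge n$,*
$$\kappa(N,d+2,c)\ge\frac{m(N+1)}{2(n+1)M(n,d)}.$$

*Proof.* (i) To add a state, duplicate a coordinate in every vector. This preserves (H1) and (H2).

To increase the budget by one, choose for each subset of at most $n$ vectors a belief at which its gap exceeds $c$. By continuity, these finitely many beliefs can be chosen different from $e_1$. Add a vector with entry $V(e_1)+c+1$ at state 1. Make its other entries so negative that its value is below $V-c$ at all the chosen beliefs.

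A subset that omits the new vector has gap greater than $c$ at $e_1$. A subset of at most $n+1$ vectors that contains it has gap greater than $c$ at a chosen belief. This gives (H1). For (H2), add the new vector to the old selection.

(ii) Write $M=M(n,d)$. If $m\le M$, the claim follows from $\kappa\ge N+1$. Otherwise, Proposition 4 and (H2) give a subset $\Gamma_0$ of at most $M$ vectors with gap at most 1 on all of $B$.

Let $J=\lfloor(N+1)/(n+1)\rfloor$ and $N_0=J(n+1)-1\le N$. Add two states, and form $J$ copies of $\Gamma$:
$$\{(\alpha,\ 2j\lambda,\ -j^2\lambda):\alpha\in\Gamma\},\qquad j=1,\dots,J.$$
We show that their union is $(N_0,mJ/M,c)$-hard for large $\lambda$.

Any selection of at most $N_0$ vectors has at most $n$ vectors in some copy $j$. Let $x$ be an original belief at which these vectors have gap greater than $c$. If there are no such vectors, let $x$ be arbitrary. Consider the belief
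$$\Big((1-\varepsilon)x,\ \frac{\varepsilon j}{j+1},\ \frac{\varepsilon}{j+1}\Big).$$
The last two coordinates contribute $\lambda\varepsilon[j^2-(j-j')^2]/(j+1)$ to the vectors of copy $j'$. For small $\varepsilon$, and then large $\lambda$, the gap at this belief exceeds $c$. There are finitely many selections, so one pair $\varepsilon,\lambda$ works for all of them. This gives (H1).

Now let $|\Delta|<mJ/M$. Assign each belief to a copy that maximizes the contribution of the last two coordinates. Fewer than $J/M$ copies receive $m$ or more beliefs. Select $\Gamma_0$ in these copies, which uses at most $J-1$ vectors.

In each other copy, normalize the first $d$ coordinates of the assigned beliefs, ignoring those for which these coordinates all vanish. Select between one and $n$ vectors by (H2). The whole selection has at most $Jn+J-1=N_0$ vectors, and its gap on $\Delta$ is at most 1.

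Finally, apply (i) and the inequality $J\ge(N+1)/(2(n+1))$. □

*Proof of Proposition 1(b) and (c).* For (b), let $L\to\infty$ in Proposition 8, and let $G\to\infty$ in Proposition 10 with $r=1$ and $c=2$. Then apply Proposition 12(i).

For (c), apply Proposition 12 to hard sets on $d-2$ states with $n\le d$. In this range, $(n+1)M(n,d-2)=O(d^3\log d)$.

If $d-2>2c$, Proposition 11 supplies $m=\Omega(2^{d/(2c)})$. Otherwise $2^{d/(2c)}$ is bounded, and $\kappa\ge N+1$ suffices.

For the second term, put $X=(8192\,r(c-2))^{-1/5}$. If $X\le1$, that term is at most 1. If $X>1$, take $G=\lceil X\rceil-1\ge X/2$ in Proposition 10. Then $c<2+\eta$ and $12r+4\le d-2$, and
$$m\ge(X/10)^r\ge\Big(\frac{10^{-9}}{d(c-2)}\Big)^{r/5}.\qquad□$$

## Discussion

The number 2 comes from Inequality 4. One unit of loss can be hidden between the full policy and a coarse policy. A second unit can lie between the coarse policy and the selected vectors. Spikes and patches show that these two losses can add up at a location that no short list of beliefs anticipates.

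For users of α-min-2, the results give three messages. First, the inexpensive α-min-2-fast is reliable when there are few states. Second, a guarantee at any ratio above 2 can be obtained by sampling inside the cells of a coarse policy. Third, a finer guarantee may require a number of β-points proportional to the size of the initial policy, whatever rule is used to choose them.

The results concern the largest gap to a given value function, and not the direct maximization of value at an initial belief. The bounds on the number of β-points hold for any finite $\Gamma$, including the set of all vectors produced by a Bellman backup. The running times assume that $\Gamma$ is listed explicitly. We have not evaluated the algorithms experimentally.

The instances with unbounded $\kappa$ have an optimal gap that is very small relative to the entries of their vectors. This is unavoidable in fixed dimension, because a grid of mesh proportional to that relative gap certifies any fixed ratio above 1.

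We leave open the case of three states, and the smallest number of states for which $\kappa(N,d,2)$ can be infinite. We also do not know whether the factor $\log(2N)$ is necessary, or what the exact constant in the exponent is.
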